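\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\def\ep{\epsilon}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{Lower bounds for the regularized Newton iteration for ill-posed
equations with monotone operators
\footnote{Math subject classification: 47H05, 47J06, 65J15, 65J20, 65Y20
$\quad$ key words: dynamical systems method, monotone operators,
iterative regularization, Newton's method, lower bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $B(u)=f$ be a solvable equation in a real Hilbert space, where $B$ is
monotone and $B''$ is bounded. The dynamical systems method (DSM) leads to a
regularized Newton iteration with step sizes $h_n\in(0,1]$ and regularization
parameters $\ep_n>0$. We prove lower bounds that hold even when these numbers
are chosen with complete knowledge of the equation.
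1) If the iteration starts at zero and the $h_n$ are bounded below by a fixed
positive number, then the best residual attainable in $N$ steps has worst-case
order exactly $1/N$. So the classical choice $\ep_n\sim C/n$ is optimal in order.
2) If the iteration starts at zero and the $h_n\in(0,1]$ are arbitrary, then
this order is at least $1/N^2$.
3) There is a solvable equation with a monotone, Lipschitz, G\^ateaux
differentiable operator for which the DSM converges, while the iterates tend to
infinity from every initial point whenever $\ep_n\to0$ and $\inf h_n>0$.
\end{abstract}

\section{Introduction}

We study the number of regularized Newton steps needed to solve the equation
$$
B(u)-f=0
\eqno{(1.1)}
$$
in a separable infinite-dimensional real Hilbert space $H$. For $M,D>0$ we use
the following assumption:

\medskip
A$(M,D)$\,\, {\it $B:H\to H$ is monotone and twice continuously Fr\'echet
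differentiable, $\|B''(u)\|\le M$ for all $u$, equation (1.1) is solvable, and
its minimal-norm solution $y$ satisfies $\|y\|\le D$.}
\medskip

Ramm [1] solves (1.1) by means of the Cauchy problem
$$
\dot u=-[B'(u)+\ep I]^{-1}[B(u)+\ep u-f],\qquad u(0)=u_0,
\eqno{(1.2)}
$$
where $\ep>0$. Assuming only local bounds on the derivatives, he shows that its
solution $u_\ep$ is global for every $u_0$, and that
$$
\lim_{\ep\to0}\|u_\ep(t_\ep)-y\|=0,\qquad t_\ep:=2\log(1/\ep).
\eqno{(1.3)}
$$
The residual $\|B(u)-f\|$ at time $t_\ep$ is $O(\ep)$. He then considers the
Euler scheme
$$
u_{n+1}=u_n-h_n[B'(u_n)+\ep_nI]^{-1}[B(u_n)+\ep_nu_n-f],
\quad 0<h_n\le1,\quad \ep_n>0.
\eqno{(1.4)}
$$
Theorem 3.1 in [1] states that $u_n\to y$ for suitable parameters, and that
$h_n$ may be constant. We ask how fast the best parameters can make this
process, and how much smoothness it needs.

The parameter $\ep_n$ in [1] is defined through the unknown solution of the
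regularized equation. A lower bound relevant to that theorem must therefore
allow the parameters to depend on $B$ and $f$ in any way. We measure progress by
the residual, since the error has no uniform rate in the ill-posed case. Take
$u_0=0$, and for $0\le h\le1$ put
$$
{\mathcal R}_N(h):=\sup_{B,f}\ \inf\big\{\|B(u_N)-f\|:\ \ep_n>0,\
0<h_n\le 1,\ h_n\ge h\big\},
$$
where the supremum is over all equations satisfying A$(M,D)$.

{\it We prove that, with an absolute constant $c>0$ and for all $N\ge1$,}
$$
c\,h\,\frac{MD^2}{N}\le{\mathcal R}_N(h)\le14\,\frac{MD^2}{N},
\eqno{(1.5)}
$$
$$
{\mathcal R}_N(0)\ge\frac c2\,\frac{MD^2}{N^2}.
\eqno{(1.6)}
$$
{\it Thus the flow reaches a residual $\delta$ in time $O(\log(1/\delta))$, but
its discretization with a constant step needs order $1/\delta$ steps in the
worst case, however the $\ep_n$ are chosen.} For one fixed equation and
$\inf h_n>0$, the rate that can be guaranteed is exactly $o(1/n)$. We do not
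determine the order of ${\mathcal R}_N(0)$ between $N^{-2}$ and $N^{-1}$.

{\it We also construct a solvable equation with a monotone Lipschitz operator,
whose G\^ateaux derivative is strongly continuous, for which (1.3) holds, but
(1.4) converges to $y$ for no $u_0$ and no parameters with $\inf h_n>0$.}

Iterative regularization of Newton's method for monotone problems goes back to
Bakushinskii [2]. Hoang and Ramm [3], [4] justify (1.4) with $h_n=1$ and
$\ep_n=d_0/(d+n)^b$, $0<b\le1$. The upper bound in (1.5) is essentially their
case $b=1$; our contribution is the lower bounds. Among all methods that evaluate
$B$ and $B'$, the optimal dimension-free order of the residual in $\R^d$ is now
known to be $N^{-5/2}$; see [5]--[7] and the references there. The lower bounds
in those papers concern methods that learn $B$ by queries, and we know of no
larger earlier bound for (1.4). Our bounds persist in $\R^d$ for large $d$
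(Remark 2.6), so no tuning makes (1.4) an optimal method.

The examples are built from the classical Gaussian embedding of a Hilbert space
into a sphere (Schoenberg [8]), in its Fock space form. We place the image inside
the original space, so that the tangent space at each point is almost orthogonal
to that point. This is an infinite-dimensional effect of the kind found by
Benyamini and Sternfeld [9]. The derivative of the embedding plays the role that
shift operators play in the lower bounds of Nemirovskii and Yudin [10].
Section 2 contains the bounds, and Section 3 the divergent process.

\section{Statement and Proof of the Bounds}

{\bf Theorem 2.1.} {\it Let $M,D>0$, $N\ge1$ and $0<h\le1$. There is an equation
satisfying A$(M,D)$, with $\|B'(u)\|\le MD$ for all $u$, which has the following
property. If $u_0=0$ and the parameters in (1.4) satisfy
$$
\sum_{n<N,\ h_n<h}h_n\le\frac12,
\eqno{(2.1)}
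$$
then, with $c:=10^{-12}$,
$$
\|B(u_n)-f\|\ge c\,h\,MD^2/N,\qquad 0\le n\le N.
\eqno{(2.2)}
$$}

Condition (2.1) holds if all $h_n\ge h$. If $h=1/(2N)$, it holds for all step
sizes. This gives the lower bounds in (1.5) and (1.6). We have not tried to
optimize $c$.

\medskip

{\bf Theorem 2.2.} {\it Let $u_0=0$.

(i) If A$(M,D)$ holds and $h_n=1$, then there are $\ep_n\to0$ for which
$u_n\to y$,
$$
\|B(u_n)-f\|\le14MD^2/n\quad(n\ge1),\qquad \lim_{n\to\infty}n\|B(u_n)-f\|=0.
\eqno{(2.3)}
$$

(ii) For every positive sequence $\omega_n\to0$ there is an equation satisfying
A$(1,2)$ such that every choice of parameters with $\inf h_n>0$ gives
$$
\limsup_{n\to\infty}\ n\,\omega_n^{-1}\|B(u_n)-f\|=\infty.
$$}

The proof of Theorem 2.1 rests on two lemmas.

\medskip

{\bf Lemma 2.3.} {\it There are a separable infinite-dimensional Hilbert space
$E$ and a $C^\infty$ map $\Gamma$ from $X:=\R\oplus E$ to $E$ with the following
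properties. For all $u=(x,w)\in X$, $d\in X$ and $\alpha\in\R$, the vector
$g:=\alpha\Gamma(u)+\Gamma'(u)d$ satisfies
$$
\|g\|^2=\alpha^2+\|d\|^2,
\eqno{(2.4)}
$$
$$
|\la g,w\ra|\le4\|g\|.
\eqno{(2.5)}
$$
Moreover, $\|\Gamma''(u)\|\le\sqrt3$. For each $x\in\R$ the equation
$w+\Gamma(x,w)=0$ has exactly one solution, and this solution has norm $1$.}

\medskip

{\bf Proof of Lemma 2.3.} Let $*$ be a symbol and $T_0:=\emptyset$. Let $T_{k+1}$
be the set of finite sequences, including the empty one, with entries in
$\{*\}\cup T_k$. These sets increase. Their union $T$ is countable, and it is
exactly the set of finite sequences with entries in $\{*\}\cup T$. Put
$E:=\ell^2(T)$ and $X:=\ell^2(\{*\}\cup T)$, with $x=u_*$. Then
$E=\bigoplus_{j\ge0}X^{\otimes j}$. Define
$$
\Gamma(u):=e^{-\|u\|^2/2}\bigoplus_{j\ge0}\frac{u^{\otimes j}}{\sqrt{j!}},
\qquad\hbox{that is,}\qquad
\Gamma(u)_{(t_1,\dots,t_j)}=e^{-\|u\|^2/2}\,
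\frac{u_{t_1}\cdots u_{t_j}}{\sqrt{j!}}.
$$
The power series has infinite radius of convergence, so $\Gamma\in C^\infty$, and
$$
\la\Gamma(u),\Gamma(v)\ra=e^{-\|u-v\|^2/2}.
$$
Differentiate this identity in $u$ and $v$ and set $v=u$. The result is (2.4),
together with
$$
\|\Gamma''(u)[d,d']\|^2=\|d\|^2\|d'\|^2+2\la d,d'\ra^2\le3\|d\|^2\|d'\|^2.
$$

To prove (2.5), let $P_k$ be the projection onto the coordinates in
$\{*\}\cup T_k$, and let $m_k:=\|u-P_ku\|$. By the definition of $T_{k+1}$,
$$
P_{k+1}\Gamma(u)=e^{-m_k^2/2}\,\Gamma(P_ku).
$$
Differentiating this identity and using (2.4) at the point $P_ku$, one gets
$$
\|P_{k+1}g\|^2=e^{-m_k^2}\Big[\big(\alpha-\la u-P_ku,d-P_kd\ra\big)^2
+\|P_kd\|^2\Big]\le(1+m_k^2)e^{-m_k^2}\|g\|^2.
$$
For $i=0,1,\dots$ let $\Pi_i$ be the sum of the projections $P_{k+1}-P_k$ over
those $k\ge0$ for which $i\le m_k<i+1$. The $\Pi_i$ are mutually orthogonal, and
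their sum is the projection onto $E$. The least $k$ occurring in $\Pi_i$ gives
$\|\Pi_iw\|\le m_k<i+1$. Since $(1+m^2)e^{-m^2}$ decreases on $[0,\infty)$, one
also has $\|\Pi_ig\|^2\le(1+i^2)e^{-i^2}\|g\|^2$. Hence
$$
|\la g,w\ra|\le\|g\|\sum_{i\ge0}(i+1)\sqrt{1+i^2}\,e^{-i^2/2}\le4\|g\|,
$$
the sum of the series being $3.77\ldots$

Finally, a solution of $w+\Gamma(x,w)=0$ has norm $1$ by (2.4). Therefore the
coordinates of $u=(x,w)$ satisfy
$$
u_*=x,\qquad u_{(t_1,\dots,t_j)}=-e^{-(x^2+1)/2}\,u_{t_1}\cdots u_{t_j}/\sqrt{j!}\,.
$$
These relations determine $u_t$ on $T_1,T_2,\dots$ in turn, which proves
uniqueness. Conversely, define $u_t$ by these relations, and let
$s_k:=\sum_{t\in T_k}u_t^2$. Then $s_0=0$ and $s_{k+1}=e^{s_k-1}$, so $s_k$
increases to $1$. Thus $\|w\|=1$, and $w$ is a solution. $\Box$

\medskip

The next lemma describes one step for the equation $w+\Gamma(x,w)=0$. The number
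$\xi$ is the undamped Newton increment of $x$.

\medskip

{\bf Lemma 2.4.} {\it Let $u=(x,w)\in X$, $\xi\in\R$, $\eta>0$ and $0<\tau\le1$.
Suppose that $v\in E$ satisfies
$$
(1+\eta)v+\Gamma(u)+\Gamma'(u)(\xi,v-w)=0,
\eqno{(2.6)}
$$
and let $w^+:=(1-\tau)w+\tau v$. Then
$$
\|w^+\|^2\ge(1-\tau)^2\|w\|^2-16.
\eqno{(2.7)}
$$
If $13\eta\le\tau$, then
$$
\|w^+\|^2\ge(1+\tau)\|w\|^2+3\tau\xi^2-512.
\eqno{(2.8)}
$$}

{\bf Proof of Lemma 2.4.} By (2.6), $v$ has the form of the vector $g$ in
Lemma 2.3, so $|\la v,w\ra|\le4\|v\|$. With $s:=\tau\|v\|$ this yields
$$
\|w^+\|^2\ge(1-\tau)^2\|w\|^2-8s+s^2,
\eqno{(2.9)}
$$
and (2.7) follows. By (2.4) and (2.6),
$(1+\eta)^2\|v\|^2=1+\xi^2+\|v-w\|^2$. Hence
$$
\xi^2+\|w\|^2\le(2\eta+\eta^2)\|v\|^2+8\|v\|.
$$
If $13\eta\le\tau$, then $2\eta+\eta^2\le\tau/6$, and so
$3\tau(\xi^2+\|w\|^2)\le s^2/2+24s$. Combining this with (2.9), one gets
$$
\|w^+\|^2\ge(1-2\tau)\|w\|^2+3\tau(\xi^2+\|w\|^2)+s^2/2-32s.
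$$
Since $s^2/2-32s\ge-512$, this is (2.8). $\Box$

\medskip

{\bf Proof of Theorem 2.1.} In the example a scalar $x$ has to travel from $0$ to
a large number $L$. By (2.8), a long move of $x$ makes $\|w\|$ large, and later
steps with a small regularization parameter enlarge it further. A large
regularization parameter can reduce $\|w\|$, but it also pulls $x$ back. We use
one copy of $w$ for each dyadic range of step sizes.

{\it The equation.} One may assume that $h\ge1/(2N)$, because the example for
$h=1/(2N)$ serves for all smaller $h$. Choose $S=2^J$, $J\ge1$, with
$1/h\le S\le2/h$. Then $S\le4N$. Put
$$
\sigma_j:=2^j\quad(1\le j\le J),\qquad \beta:=S^{-1/2},\qquad K:=120N,\qquad
L:=1792\,SK.
$$
Note that $\sum_j\sigma_j<2S$. Identify $H$ with $\R\oplus E^J$, write
$u=(x,w_1,\dots,w_J)$, and define $f:=(L,0,\dots,0)$ and $B=(B_0,\dots,B_J)$ by
$$
B_0(u):=x,\qquad
B_j(u):=\sigma_jw_j+\sigma_j^2\,\Gamma(\beta x/\sigma_j,\ w_j/\sigma_j).
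\eqno{(2.10)}
$$
For $d=(d_0,\dots,d_J)$ let $q_j:=(\beta^2d_0^2+\|d_j\|^2)^{1/2}$. By (2.4) and
the inequality $2q_j\|d_j\|\le q_j^2+\|d_j\|^2$,
$$
\la B'(u)d,d\ra\ge d_0^2+\sum_j\sigma_j\big(\|d_j\|^2-q_j\|d_j\|\big)
\ge d_0^2\Big(1-\frac{\beta^2}2\sum_j\sigma_j\Big)\ge0,
$$
so $B$ is monotone. Since $J\beta^2\le1$, one has $\sum_jq_j^2\le\|d\|^2$. It
follows that $\|B'(u)\|\le2S$ and $\|B''(u)\|\le\sqrt3$. By Lemma 2.3, equation
(1.1) has a unique solution $y$, and $\|y\|^2=L^2+\sum_j\sigma_j^2<4L^2$. Thus
A$(2,2L)$ holds, and $\|B'(u)\|\le2\cdot2L$.

It is sufficient to prove that
$$
\|B(u_n)-f\|\ge SN,\qquad 0\le n\le N.
\eqno{(2.11)}
$$
Indeed, $SN/(8L^2)\ge10^{-12}h/N$, so (2.11) implies (2.2) for $M=2$ and $D=2L$.
Other values are obtained by passing to $\lambda\rho B(u/\rho)$ and
$\lambda\rho f$, with $\lambda,\rho>0$. This multiplies $M$ by $\lambda/\rho$,
both $D$ and $u_n$ by $\rho$, both $\ep_n$ and $\sup\|B'\|$ by $\lambda$, and the
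residual by $\lambda\rho$.

{\it One step.} Write a step of (1.4) with parameters $\tau=h_n$ and $\ep=\ep_n$ as
$$
u^+=(1-\tau)u+\tau\hat u,\qquad B(u)+B'(u)(\hat u-u)+\ep\hat u=f.
\eqno{(2.12)}
$$
The scalar component gives $\hat x=L/(1+\ep)$, so $0\le x\le L$ at every iterate.
The $j$-th component, divided by $\sigma_j^2$, is equation (2.6) at the point
$(\beta x/\sigma_j,w_j/\sigma_j)$, with
$$
v=\hat w_j/\sigma_j,\qquad \eta=\ep/\sigma_j,\qquad \xi=\beta(\hat x-x)/\sigma_j.
$$
Denote
$$
z_j:=1+\frac{\|w_j\|^2}{512\,S\sigma_j^2},\qquad \zeta_j:=z_j^++\frac1S,\qquad
a:=\frac{|\hat x-x|}{16S},
$$
where the superscript $+$ means evaluation at $u^+$. Lemma 2.4 gives
$$
\zeta_j\ge(1-\tau)^2z_j,
\eqno{(2.13)}
$$
$$
\zeta_j\ge(1+\tau)z_j+\tau\Big(\frac{3a^2}{2\sigma_j^2}-1\Big)\ge z_j
\qquad\hbox{if}\quad13\ep\le\tau\sigma_j.
\eqno{(2.14)}
$$
In particular, by (2.13),
$$
\log\zeta_j\ge\log z_j-3\tau\qquad\hbox{if}\quad\tau\le1/2.
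\eqno{(2.15)}
$$

{\it The potential.} Define
$$
\Psi(u):=p+\sum_{j=1}^J\sigma_j\log z_j+S\sqrt{z_J},\qquad p:=\frac{L-x}{64S}.
$$
All its terms are nonnegative at the iterates. Since $z_j^+\ge1$, replacing
$z_j^+$ by $\zeta_j$ raises $\log z_j^+$ and $(z_j^+)^{1/2}$ by at most $1/S$.
Therefore
$$
\Psi^+\ge p^++\sum_j\sigma_j\log\zeta_j+S\sqrt{\zeta_J}-3.
\eqno{(2.16)}
$$
Here $p^+=(1-\tau)p+\tau\hat p$, with $\hat p:=(L-\hat x)/(64S)\ge0$. From (2.13),
(2.15) and (2.16) one gets
$$
\Psi^+\ge(1-\tau)\Psi+\tau(\hat p-6S)-3\qquad\hbox{if}\quad\tau\le1/2.
\eqno{(2.17)}
$$
Let $\psi:=\min(\Psi,K)$. We claim that
$$
\psi^+\ge\psi-10-\tau K\quad\hbox{if }\tau<1/S,\qquad
\psi^+\ge\psi-10\quad\hbox{if }\tau\ge1/S.
\eqno{(2.18)}
$$
The first inequality follows at once from (2.17).

Let $\tau\ge1/S$ and $\ep>1/13$. Then $L-\hat x\ge L/14$, so $\hat p\ge2K$. If
$\tau>1/2$, then $\Psi^+\ge p^+\ge K$. If $\tau\le1/2$, then (2.17) and the
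inequality $6S\le K$ give $\Psi^+\ge(1-\tau)\Psi+\tau K-3\ge\psi-3$.

Now let $\tau\ge1/S$ and $\ep\le1/13$. We compare the terms of (2.16) with those
of $\Psi$. Inequality (2.14) applies whenever $\sigma_j\ge1/\tau$, in particular
for $j=J$, so the terms with these indices do not decrease. Other indices exist
only if $\tau<1/2$, and their $\sigma_j$ add up to less than $2/\tau$. By (2.15),
their terms lose at most $6$ in total. Finally, $p^+\ge p-\tau a/4$. There are
three possibilities for this last loss.

1) If $a<2/\tau$, then it is less than $1/2$.

2) If $2/\tau\le a\le S$, take $j$ with $a/2<\sigma_j\le a$. Then (2.14) gives
$\zeta_j\ge(1+\tau)z_j$. So the $j$-th logarithmic term gains at least
$\sigma_j\log(1+\tau)\ge\tau a/4$.

3) If $b:=a/S>1$, then (2.14) gives
$$
\zeta_J\ge(1+\tau)z_J+\tau b^2/2\ge\big(\sqrt{z_J}+\tau b/2\big)^2.
$$
So the term with the square root gains at least $\tau a/2$.

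In each case $\Psi^+\ge\Psi-6-1/2-3$. This proves (2.18).

At $u_0=0$ one has $p=28K$, so $\psi=K$. Since $1/S\le h$, inequalities (2.1) and
(2.18) imply
$$
\Psi(u_n)\ge K/2-10N=50N,\qquad0\le n\le N.
\eqno{(2.19)}
$$

{\it The residual.} Let $R:=\|B(u)-f\|$. By (2.10), $p\le R/(64S)$ and
$\|w_j\|/\sigma_j\le1+R/\sigma_j^2$. With $i:=J-j$ this gives
$$
\sqrt{z_j}\le2+R/\sigma_j^2\le4^i(2+R/S^2).
$$
Hence $S\sqrt{z_J}\le2S+R/S$, and
$$
\sum_j\sigma_j\log z_j\le2S\sum_{i\ge0}2^{-i}
\Big(i\log4+\log2+\frac R{2S^2}\Big)=12S\log2+\frac{2R}S.
$$
Consequently $\Psi\le11S+4R/S\le44N+4R/S$. Together with (2.19), this proves
(2.11). $\Box$

\medskip

{\bf Proof of Theorem 2.2.} (i) Let $V_\ep$ solve $B(V_\ep)+\ep V_\ep=f$. One has
$\|V_\ep\|\le\|y\|$, and $V_\ep\to y$ as $\ep\to0$ (see [1], Section 2). For
$0<\eta<\ep$, monotonicity gives
$\la\ep V_\ep-\eta V_\eta,V_\ep-V_\eta\ra\le0$, which can be written as
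$$
\|V_\eta-V_\ep\|^2\le\frac{\ep-\eta}{\ep+\eta}
\big(\|V_\eta\|^2-\|V_\ep\|^2\big).
\eqno{(2.20)}
$$
So $V_\ep$ is continuous in $\ep$, and $\|V_\ep\|$ is nonincreasing in $\ep$.
Write $V_n:=V_{\ep_n}$. Let $\ep_0:=MD$, and let $\ep_{n+1}$ be the least number
in $[\frac34\ep_n,\ep_n]$ for which
$$
\|V_{n+1}-V_n\|\le\ep_n/(4M).
\eqno{(2.21)}
$$
Then $\|u_n-V_n\|\le\ep_n/M$ for all $n$. This is true for $n=0$. If it is true
for $n$, then Taylor's formula gives
$$
\|u_{n+1}-V_n\|\le\frac M{2\ep_n}\|u_n-V_n\|^2\le\frac{\ep_n}{2M},
$$
and (2.21) completes the induction. These bounds also give
$\|u_{n+1}\|\le\frac32D$ and $\|u_{n+1}-u_n\|\le\frac32\ep_n/M$. Hence, by (2.12),
$$
\|B(u_{n+1})-f\|\le\ep_n\|u_{n+1}\|+\frac M2\|u_{n+1}-u_n\|^2
\le\frac{21}8D\ep_n\le\frac72D\ep_{n+1}.
\eqno{(2.22)}
$$

At most $\log_{4/3}(MD/\ep_n)$ indices $k<n$ have $\ep_{k+1}=\frac34\ep_k$. For
every other $k$, equality holds in (2.21), and then (2.20) implies
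$$
1\le2M\big(\ep_{k+1}^{-2}-\ep_k^{-2}\big)^{1/2}
\big(\|V_{k+1}\|^2-\|V_k\|^2\big)^{1/2}.
$$
Sum over such $k$ with $m\le k<n$, and use the Cauchy--Schwarz inequality:
$$
n-m\le\log_{4/3}\frac{MD}{\ep_n}
+\frac{2M}{\ep_n}\big(\|y\|^2-\|V_m\|^2\big)^{1/2}.
$$
Since $\log_{4/3}t\le2t$, the case $m=0$ gives $\ep_n\le4MD/n$. In particular,
$u_n\to y$. Multiplying by $\ep_n$ and letting first $n$ and then $m$ tend to
infinity, one gets $n\ep_n\to0$. Now (2.3) follows from (2.22).

(ii) Choose $N_1<N_2<\dots$ with $\omega_{N_j}\le j^{-5}$. Let $B^{[j]},f^{[j]}$
be given by Theorem 2.1 with $M=D=h=1/j$ and $N=N_j$, and let $y_j$ be the
minimal-norm solution. On the Hilbert sum of the spaces put
$$
B(u):=\big(B^{[j]}(u_j)-f^{[j]}\big)_{j\ge1},\qquad f:=0.
$$
One has $\sum_j\|y_j\|^2<4$. The $j$-th block vanishes at $y_j$, and its first
and second derivatives are bounded by $j^{-2}$ and $j^{-1}$. So the finite sums
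of blocks converge to $B$ uniformly on bounded sets, together with two
derivatives, and A$(1,2)$ holds. The process (1.4) acts in each block separately.
If $1/j\le\inf h_n$, then (2.2) gives
$$
N_j\|B(u_{N_j})-f\|\ge cj^{-4}\ge cj\,\omega_{N_j}.\qquad\Box
$$

\medskip

{\bf Remark 2.5.} At the price of a worse dependence on $h$, one fixed operator
suffices. Take $B:=I+\Gamma$ in $X$, and let $f:=(L,0)$ with $L>0$, $u_0=0$ and
$h_n\ge h$. Put $\phi:=L-x+\|w\|$. If $13\ep\le h$, then (2.8) implies
$\|w^+\|\ge\|w\|+\tau|\xi|-23$, so $\phi^+\ge\phi-23$. Otherwise (2.7) implies
$\phi^+\ge(1-\tau)\phi+\tau hL/14-4$. Thus $\phi(u_n)\ge hL/14-23n$. Since
$\|u-f\|\ge\phi/\sqrt2$ and $\|\Gamma(u)\|=\|y-f\|=1$, one gets
$$
\min\big(\|u_n-y\|,\ \|B(u_n)-f\|\big)\ge hL/20-17n-1.
$$

\medskip

{\bf Remark 2.6.} Theorem 2.1 holds, with $c/3$ in place of $c$, for a strongly
monotone operator in $\R^d$, provided that $d$ is large enough in terms of $N$
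and $h$. To see this, replace the operator (2.10) by $B+\mu I$, where
$\mu:=1/(8L)$. The new iterates are those of $B$ with the parameters
$\ep_n+\mu$. By (2.10), $\|u\|\le2L+R$, so the new residual is at least
$R-\mu(2L+R)\ge SN/2$.

Next pass to the Galerkin equations, using orthogonal projections $Q_d$ of rank
$d$ that tend strongly to $I$. Monotonicity and the bounds on the derivatives are
preserved, and the Galerkin solutions tend to $V_\mu$, whose norm is less than
$2L$. If $u^{(d)}\to u$ and $\ep^{(d)}\to\ep\in[\mu,\infty]$, then
$$
[Q_dB'(u^{(d)})Q_d+\ep^{(d)}I]^{-1}\to[B'(u)+\ep I]^{-1}
$$
strongly, the limit being $0$ for $\ep=\infty$. The parameter set
$[0,1]^N\times[\mu,\infty]^N$ is compact. So, by (2.12), the first $N$ iterates
and their residuals converge uniformly in the parameters as $d\to\infty$.

\section{Divergent Iterative Process}

In this section $B'(u)$ is the G\^ateaux derivative. We call it strongly
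continuous if the map $(u,d)\mapsto B'(u)d$ is continuous. This is the regularity
of superposition operators such as $u\mapsto\arctan u$ in $L^2(0,1)$. It is not
sufficient for the convergence of (1.4) with a constant step.

\medskip

{\bf Theorem 3.1.} {\it There is a uniquely solvable equation (1.1), in which $B$
is monotone and Lipschitz and has a strongly continuous G\^ateaux derivative,
such that for every $u_0\in H$:

(i) problem (1.2) has a unique global solution, and (1.3) holds;

(ii) if $\inf h_n>0$ and $\ep_n\to0$ in (1.4), then $\|u_n\|\to\infty$;

(iii) no parameters with $\inf h_n>0$ make $u_n$ converge to $y$, even weakly.}

\medskip

{\bf Proof.} Identify $H$ with the Hilbert sum of copies of $X$, indexed by
$j\ge1$, and write $u=(u^j)$. Define
$$
B(u)^j:=u^j+4^{-j}\,\Gamma(4^ju^j),\qquad f^j:=(2^{-j},0).
\eqno{(3.1)}
$$
By (2.4), $B-I$ maps $H$ into $H$ and is nonexpansive. So $B$ is monotone and
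Lipschitz. Each $\Gamma'(4^ju^j)$ is an isometry. Hence dominated convergence
shows that $B$ has the strongly continuous G\^ateaux derivative
$$
(B'(u)d)^j=d^j+\Gamma'(4^ju^j)d^j.
$$
By Lemma 2.3, the $j$-th block of (1.1) has a unique solution $y^j$, and
$\|y^j\|^2=4^{-j}+16^{-j}$. Thus $y\in H$.

(i) Problem (1.2) splits into blocks, each with a smooth monotone operator whose
first two derivatives are bounded. Let $g:=B(u_0)+\ep u_0-f$. By Theorem 2.1 of
[1] and its proof, each block has a unique global solution, and
$$
\|\dot u^j(t)\|\le\|g^j\|\ep^{-1}e^{-t},\qquad
\|u^j(t)-V_\ep^j\|\le\|g^j\|\ep^{-1}e^{-t}.
$$
Here $\|V^j_\ep\|\le\|y^j\|$, and $V^j_\ep\to y^j$ as $\ep\to0$. All these bounds
are square summable in $j$. So the blocks form a $C^1$ solution in $H$, one has
$V_\ep\to y$, and $\|u_\ep(t_\ep)-V_\ep\|\le\ep\|g\|$. This gives (1.3).

(ii) Let $h:=\inf h_n$. Since $0<\ep_n\to0$, there is an $m$ such that
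$13\ep_n\le h$ for all $n\ge m$, and
$$
\gamma:=\big|(1+\ep_{m+1})^{-1}-(1+\ep_m)^{-1}\big|>0.
$$
Fix $j$ so large that
$$
3h(2^{j-1}\gamma)^2>512+512/h,
\eqno{(3.2)}
$$
and write $4^ju_n^j=(x_n,w_n)$. By (2.12),
$$
x_{n+1}=x_n+h_n\xi_n,\qquad\xi_n:=2^j(1+\ep_n)^{-1}-x_n.
\eqno{(3.3)}
$$
Lemma 2.4 applies with $\eta=\ep_n$, $\tau=h_n$ and $\xi=\xi_n$. It gives
$$
\|w_{n+1}\|^2\ge(1+h)\|w_n\|^2+3h\xi_n^2-512,\qquad n\ge m.
\eqno{(3.4)}
$$
From (3.3) one gets $|\xi_{m+1}-(1-h_m)\xi_m|=2^j\gamma$. So one of the numbers
$|\xi_m|$, $|\xi_{m+1}|$ is at least $2^{j-1}\gamma$. By (3.2) and (3.4),
$\|w_k\|^2>512/h$ for $k=m+1$ or $k=m+2$. Inequality (3.4) also implies
$$
\|w_{n+1}\|^2-512/h\ge(1+h)\big(\|w_n\|^2-512/h\big),\qquad n\ge k.
$$
Thus $\|w_n\|$, and with it $\|u_n\|$, grows at least geometrically.

(iii) Suppose that $u_n$ converges weakly to $y$, and consider (3.3) in the block
$j=1$. There $x_n\to2$, so $\xi_n\to0$, and hence $\ep_n\to0$. By (ii), the
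sequence $u_n$ is unbounded, which is a contradiction. $\Box$

\medskip

{\bf Remark 3.2.} No such example exists if $B'$ is continuous in the operator
norm. Take $h_n=1$. A step at least halves the distance to $V_\ep$ if it starts in
a ball about $V_\ep$ on which the oscillation of $B'$ is at most $\ep/2$. The
derivative $B'$ is bounded near $0$, while $u_1\to0$ as $\ep_0\to\infty$, and
$V_\ep\to0$ as $\ep\to\infty$. So from any $u_0$ one reaches such a ball in one
step. When $\ep$ ranges over a compact subinterval of $(0,\infty)$, the points
$V_\ep$ form a compact set, and the balls can be given a common, arbitrarily small
radius. One can therefore cross each dyadic interval of $\ep$ in finitely many
steps, and then repeat steps at its lower end until the iterate enters the ball
needed for the next interval. Letting the radii tend to zero, one gets $u_n\to y$.

\end{document}
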